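# In-Sample and Out-of-Sample Sharpe Ratios when the Signals Are Past Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a regression-based trading strategy overfits when its signals are moving averages of the returns it predicts. In a continuous-time Gaussian model, each of $m$ assets is regressed by least squares on $q$ moving averages of all assets, that is, on $p=qm$ signals. With signals independent of the noise, a backtest of length $T$ inflates the squared Sharpe ratio by $pm/T$. For exponential averages, fixed $T$ and $m\to\infty$, we prove that this becomes $p(p+m)/T$, for every stable true model with bounded coefficients and signal covariance. Out of sample, the fitted strategy then earns, to leading order, $-1/\sqrt{2q+1}$ times the Sharpe ratio of a plain trend follower. When $T$ grows in proportion to $m$ and each asset responds in the same way to its own signals, we compute the limiting replication ratio for general exponentially decaying filters. It can be negative although the model is correctly specified.

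## 1 Introduction

A trading strategy that is fitted and backtested on the same data looks better than it is. Jacquier, Muhle-Karbe and Mulligan [JMM25], building on Kan, Wang and Zheng [KWZ24], quantify this for least-squares forecasts of $m$ assets from $p$ signals. In their model, a backtest of length $T$ inflates the mean P&L by $pm/T$, while the expected out-of-sample P&L equals that of the true model. Their "replication ratio", the out-of-sample Sharpe ratio divided by the in-sample one, is therefore never negative.

Their main example follows Gârleanu and Pedersen [GP13]. Twelve commodity futures are each regressed on three momentum signals of all twelve. Such signals are computed from the returns being predicted, so today's residual is part of tomorrow's regressor. However, the theory in [JMM25] takes signals and residuals to be independent, and the simulations draw the signals from a separate process. What happens to the two Sharpe ratios when this loop is closed?

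In the present paper, we answer this question for many assets, in continuous time and with Gaussian noise. Each asset contributes $q$ moving averages, so that $p=qm$.

We first fix the backtest and let the number of assets grow. For exponential moving averages (EMAs), we find that overfitting is *quadratic* in the number of lookbacks: the term $pm/T$ is multiplied by $q+1$. The decay rates do not matter, and neither does the true model, provided it is stable and bounded. The regression always finds the same spurious mean reversion. As a result, the fitted strategy bets against the trend, and loses money when trend following is profitable.

We then let the backtest grow in proportion to the number of assets, assuming that all assets respond in the same way to their own signals. For general exponentially decaying filters, the term $pm/T$ is multiplied by a factor $\kappa\ge1$, which we compute. For EMAs (with distinct closed-loop rates), $\kappa$ is given by an eigenvalue of an explicit matrix and never exceeds $q+1$. For a single EMA, we find the exact ratio $m/T$ beyond which true momentum is traded at a loss. Simple moving averages behave differently: on pure noise, $\kappa$ is at most $2$ in the limit of large $m/T$, however many windows are used.

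The practical message is that a haircut for a momentum strategy cannot be read off its parameter count. Likewise, a simulation meant to estimate the haircut should recompute the signals from the simulated returns.

Section 2 sets up the model and Section 3 states the results. Section 4 relates them to earlier work, Section 5 evaluates the formulas numerically, and Section 6 concludes. All proofs are in Appendices A–E.

## 2 Model Setup

Let $W$ be a standard $m$-dimensional Brownian motion and $k:[0,\infty)\to\mathbb R^q$ a vector of filters. Cumulative returns $R_t\in\mathbb R^m$ and signals $s_t\in\mathbb R^p$ satisfy

$$
dR_t=\beta s_t\,dt+dW_t,\qquad s_t=\int_{-\infty}^t k(t-u)\otimes dR_u,
$$

with $\beta\in\mathbb R^{m\times p}$. We assume that the system is stable and in its stationary state, and write $\Sigma_s$ for the covariance of $s_t$.

A general noise covariance $\Sigma_\epsilon$ reduces to this case. Replacing $R$ by $\Sigma_\epsilon^{-1/2}R$ only recombines the signals, and leaves the P&L of the fitted Markowitz portfolio unchanged. All assumptions below refer to these whitened returns.

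### 2.1 The True Sharpe Ratio

The Sharpe ratio of a P&L is its mean per unit of time divided by the square root of its quadratic variation per unit of time. This is the high-frequency limit of the usual annualised statistic. The Markowitz portfolio $w_t=\beta s_t$ has $\mathrm{SR}^2=\operatorname{tr}(\beta\Sigma_s\beta^\top)$.

### 2.2 The In-Sample Sharpe Ratio

Given data on $[0,T]$, set

$$
V=\frac1T\int_0^T s_ts_t^\top dt,\qquad M=\frac1T\int_0^T s_t\,dW_t^\top,\qquad B=V^{-1}M.
$$

The least-squares estimator is $\hat\beta=\beta+B^\top$, and the fitted portfolio is $\hat w_t=\hat\beta s_t$. Its in-sample mean and variance both equal $\operatorname{tr}(\hat\beta V\hat\beta^\top)$, so

$$
\mathrm{SR}_{\rm IS}^2=\operatorname{tr}(\beta V\beta^\top)+2\operatorname{tr}(\beta M)+\operatorname{tr}(M^\top B).\tag{2.1}
$$

The first two terms have means $\mathrm{SR}^2$ and $0$. The last term is the overfitting.

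### 2.3 The Out-of-Sample Sharpe Ratio

If $\hat\beta$ is frozen and traded over a long test period, the ergodic theorem gives

$$
\mathrm{SR}_{\rm OOS}=\frac{\operatorname{tr}(\hat\beta\Sigma_s\beta^\top)}{\sqrt{\operatorname{tr}(\hat\beta\Sigma_s\hat\beta^\top)}}.\tag{2.2}
$$

For comparison, as the sampling step vanishes, the approximations of [JMM25] become

$$
\mathrm{SR}_{\rm IS}^2\approx\mathrm{SR}^2+\frac{pm}T,\qquad \frac{\mathrm{SR}_{\rm OOS}}{\mathrm{SR}_{\rm IS}}\approx\frac{\mathrm{SR}^2}{\mathrm{SR}^2+pm/T}.\tag{2.3}
$$

Persistence alone cannot change the term $pm/T$. If $s$ is independent of $W$, then conditionally on $s$ the error $B$ is centred and $T\operatorname{tr}(M^\top B)$ is $\chi^2$ with $pm$ degrees of freedom.

## 3 Main Results

We begin with EMAs, $k_j(t)=e^{-\lambda_jt}$, for distinct rates $\lambda_1,\dots,\lambda_q>0$. Let $s^j_t\in\mathbb R^m$ be the $j$th block of signals. Passing the returns through all $q$ filters in succession gives

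$$
y_t=\sum_{j=1}^q\frac{s^j_t}{\prod_{i\ne j}(\lambda_i-\lambda_j)},
$$

a smooth average of past returns with positive weights. The trend follower $w_t=y_t$ has Sharpe ratio

$$
\mathrm{SR}_{\rm trend}=\frac{\mathbb E[y_t^\top\beta s_t]}{\sqrt{\mathbb E|y_t|^2}}.
$$

**Proposition 3.1.** *Fix $T$, $q$ and the rates. Suppose that the operator norms of $\beta$ and $\Sigma_s$ stay bounded as $m\to\infty$. Then*

$$
\mathrm{SR}_{\rm IS}^2=\frac{p(p+m)}{T}\,\bigl(1+o_P(1)\bigr),\qquad
\mathrm{SR}_{\rm OOS}=-\frac{\mathrm{SR}_{\rm trend}}{\sqrt{2q+1}}+o_P(\sqrt m).
$$

*Moreover, write $\hat w_t=\sum_{l=1}^q\hat\beta_l\,y_t^{(q-l)}$ in terms of the time derivatives of $y$. Then the average diagonal entry of $\hat\beta_l$ is*

$$
-\frac{(q+l)!}{l!\,(q-l)!}\Bigl(\frac mT\Bigr)^l\bigl(1+o_P(1)\bigr).
$$

**Remark 1 (In sample).** The regression resolves frequencies up to order $m/T$. At these frequencies, the EMAs span the price and its first $q-1$ integrals, whatever their rates. Adding the $l$th EMA raises the overfitting by $2lm^2/T$, where (2.3) predicts $m^2/T$. The fitted coefficients are those of the diagonal Padé approximant of the exponential.

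**Remark 2 (Out of sample).** Suppose that the true expected return is $b\,y_t$, with $0<b<\prod_j\lambda_j$. Then $\mathrm{SR}_{\rm trend}=\mathrm{SR}$ is of order $\sqrt m$, and

$$
\mathrm{SR}_{\rm OOS}/\mathrm{SR}\to-1/\sqrt{2q+1}.
$$

Formula (2.3) instead predicts a positive and bounded $\mathrm{SR}_{\rm OOS}$.

### 3.1 Longer Backtests and General Filters

We now let $m/T\to c\in(0,\infty)$. The true model is the panel specification $\beta=b^\top\otimes I_m$, with $b\in\mathbb R^q$ fixed. The fitted model remains unrestricted.

Then $s_t=\int\phi(t-u)\otimes dW_u$, where $\phi=k+(b^\top k)*\phi$. We assume that $k$ has linearly independent components and that $|k(t)|+|\phi(t)|\le Ce^{-t/C}$. Set

$$
f(\omega)=\int_0^\infty e^{-i\omega t}\phi(t)\,dt,\qquad \langle F\rangle=\frac1{2\pi}\int_{\mathbb R}F(\omega)\,d\omega,
$$

with principal values where needed. Let $\Sigma=\langle ff^*\rangle$ and $\theta^2=b^\top\Sigma b=\mathrm{SR}^2/m$.

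For a real positive definite $q\times q$ matrix $g$, put $h=f^*gf/(1+f^*gf)$. This is the leverage of frequency $\omega$ in the regression. Define $g$, $\delta\in\mathbb R^q$ and a real symmetric matrix $\Xi$ by

$$
\langle(1-h)ff^*\rangle=c\,g^{-1},\tag{3.1}
$$

$$
c\,g^{-1}\delta=-\langle hf\rangle,\tag{3.2}
$$

$$
\Xi=c^{-1}g\,\bigl\langle(1-h)^2\bigl(|1-f^*\delta|^2+f^*\Xi f\bigr)ff^*\bigr\rangle\,g.\tag{3.3}
$$

Finally, let $\kappa=1+\delta^\top g^{-1}\delta/q\ge1$.

**Proposition 3.2.** *Under these assumptions, (3.1)–(3.3) have a unique solution and, in probability,*

$$
\frac{\mathrm{SR}_{\rm IS}^2}{m}\to\theta^2+\kappa qc,\qquad
\frac{\mathrm{SR}_{\rm OOS}}{\sqrt m}\to\frac{b^\top\Sigma(b+\delta)}{\sqrt{(b+\delta)^\top\Sigma(b+\delta)+\operatorname{tr}(\Sigma\Xi)}}.
$$

Thus $pm/T$ is replaced by $\kappa\,pm/T$, and the own-asset coefficients are biased by $\delta$.

### 3.2 The Replication Ratio

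We remain in the setting of Proposition 3.2 and solve its equations for the standard filters.

**Several exponential averages.** For EMAs, the closed-loop dynamics have the characteristic polynomial

$$
Q(z)=\prod_{j}(z+\lambda_j)\Bigl(1-\sum_j\frac{b_j}{z+\lambda_j}\Bigr)=\prod_j(z+a_j),\qquad\operatorname{Re}a_j>0.
$$

Let $\varepsilon_1,\dots,\varepsilon_{2q}$ be the numbers $\pm a_j$. Define a matrix $H_c$, indexed by the $q$-element subsets of $\{1,\dots,2q\}$, by

$$
(H_c)_{\mathcal I\mathcal I}=qc+\sum_{i\in\mathcal I}\varepsilon_i,\qquad (H_c)_{\mathcal I\mathcal J}=c\quad\text{if }|\mathcal I\cap\mathcal J|=q-1,
$$

with all other entries zero.

**Proposition 3.3.** *Suppose that the $a_j$ are distinct. Then $\kappa qc+\sum_ja_j$ is an eigenvalue of $H_c$, and*

$$
1\le\kappa\le q+1.
$$

*If the $a_j$ are also real, as when $b=0$, then it is the largest eigenvalue. In this case $\kappa$ is nondecreasing in $c$, tends to $1$ as $c\to0$, and satisfies $\kappa\ge q+1-\sum_ja_j/(qc)$.*

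For real rates, the factor therefore moves monotonically from its value in [JMM25] to its value in Proposition 3.1.

**One exponential average.** Here everything is explicit.

**Corollary 3.4.** *Let $q=1$ and $0<b<\lambda$. Put $a=\lambda-b$ and $\mu=c+\sqrt{c^2+a^2}$. Then $\theta^2=b^2/(2a)$, $\kappa=(\mu-a)/c$ and, in probability,*

$$
\frac{\mathrm{SR}_{\rm OOS}}{\mathrm{SR}_{\rm IS}}\to\frac{\theta\,(\lambda-\mu)}{\sqrt{(\theta^2+\mu-a)\bigl((\lambda-\mu)^2+2c\mu^2/(\mu-c)\bigr)}}.
$$

*The limit is negative if and only if $c>b-b^2/(2\lambda)$.*

This threshold is always below $\lambda/2$. So if the backtest covers at most two lookback periods $1/\lambda$ per asset, the limiting strategy loses money, however strong the true momentum.

**Simple moving averages.** The quadratic growth in $q$ depends on the shape of the weights.

**Proposition 3.5.** *Let $b=0$ and $k_j=\mathbf 1_{[0,L_j]}$, with distinct windows $L_j>0$. Then $\limsup_{c\to\infty}\kappa\le2$ for every $q$. For $q=1$, we have $\kappa\to1+\pi^2/16$ as $c\to\infty$.*

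## 4 Comparison with the Literature

The closest work is [JMM25], whose formulas (2.3) correspond to signals without feedback. High-dimensional regression with persistent designs that are independent of the noise is analysed in [MH24, LT26].

That feedback biases least squares is classical [Ken54, Sta99]. Abadir, Hadri and Tzavalis [AHT99] show that the bias grows with the dimension of a nonstationary autoregression. Mikusheva and Sølvsten [MS23] show that it can make a regression with many predetermined regressors inconsistent. The sign reversal in Corollary 3.4 is an exact large-$m$ form of this mechanism.

For $q=1$, the constant $2$ in Proposition 3.1 is that of Onatski and Wang [OW18, OW19], who study Johansen's trace statistic for a high-dimensional random walk. Their passage to a periodic model through low-rank perturbations is also the starting point of our proofs. Bykhovskaya and Gorin [BG22] allow further lags, for series integrated of order one. Appendix D also applies to a Brownian motion and its first $q-1$ integrals, for which it shows that the trace statistic is asymptotic to $q(q+1)m^2$. For integration of order two, we know only of approximations by simulation [Doo98]. The number $q(q+1)$ does appear in a different quantity, the one-step prediction error of a univariate integrated autoregression [ISY10].

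To our knowledge, the in-sample law for $q\ge2$, the constant $-1/\sqrt{2q+1}$, and Propositions 3.3 and 3.5 are new. The leave-one-out method is standard [SB95]. The Padé polynomial is Thomson's maximally flat delay filter [Tho49]. The matrix $H_c$ is the pairing Hamiltonian solved by Richardson [Ric63], and we use his solution.

## 5 An Illustration with Twelve Assets

The numbers below evaluate the limit formulas. They are not simulations, and we have no error bound at finite $m$.

The case study in [JMM25] has $m=12$ and $T=10$ years, so $c=1.2$. Consider one EMA with $\lambda=1$ per year and $b=1/2$, which gives each asset a true Sharpe ratio of $0.5$.

| $c=m/T$ | 0.1 | 0.375 | 1.2 | 3 |
|---|---|---|---|---|
| Factor $\kappa$ | 1.10 | 1.33 | 1.67 | 1.85 |
| Replication ratio from (2.3) | 71% | 40% | 17% | 8% |
| Replication ratio from Corollary 3.4 | 60% | 0% | −13% | −11% |

Next take pure noise and three EMAs with rates $50$, $1$ and $0.2$, that is, lookbacks of about a week, a year and five years. At $c=1.2$, we obtain $\kappa\approx2.14$. The in-sample Sharpe ratio is then $9.6$, against $6.6$ from (2.3).

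## 6 Conclusion

When signals are computed from the traded returns, the parameter count gives only a lower bound on overfitting in the regimes studied here. With $q$ exponential averages and a broad universe, it is too small by a factor of $q+1$, and the fitted strategy trades against the trend. These results concern unrestricted least squares with continuous sampling. Convergence rates and regularised estimators remain open.

## A Regression in the Frequency Domain

We write $\|\cdot\|$ for operator and $L^2$ norms, $\|\cdot\|_F$ for the Hilbert–Schmidt norm, and $C$ for constants independent of $m$. The map $\tau$ replaces each $m\times m$ block of a matrix by its trace divided by $m$. For net arguments and the Bernstein and Hanson–Wright inequalities, see [Ver18].

A *symbol* is a function $f:\mathbb R\to\mathbb C^q$ with the following properties:

- $f(-\omega)=\overline{f(\omega)}$, and $f$ is piecewise continuous on $(0,\infty)$.
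- On $[1,\infty)$, $f$ is continuous and square integrable, and $u^\top f$ has only isolated zeros for each real $u\neq0$.

### A.1 The limit equations

Define

$$
\Phi(g)=c\langle(1-h)ff^*\rangle^{-1},\qquad \mathcal K(\Xi)=c^{-1}g\langle(1-h)^2(f^*\Xi f)ff^*\rangle g.
$$

The integrals are real, and they are finite because $(1-h)ff^*\preceq g^{-1}$.

**Lemma A.1.** *If $g_1\preceq\Phi(g_1)$ and $\Phi(g_2)\preceq g_2$, then $g_1\preceq g_2$. In particular, (3.1) has at most one solution. At a solution, $I-\mathcal K$ is invertible on symmetric matrices, $g$ is real-analytic in $c$, and $cg'=g+\mathcal K(cg')$.*

*Proof.* The map $\Phi$ is order preserving, and $\Phi(tg)\prec t\Phi(g)$ for $t>1$. Let $t$ be minimal with $g_1\preceq tg_2$. If $t>1$, then $g_1\preceq\Phi(tg_2)\prec tg_2$, which contradicts minimality.

The map $\mathcal K$ is also order preserving, and at a solution

$$
\mathcal K(g)=c^{-1}g\langle h(1-h)ff^*\rangle g\prec g.
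$$

So $\mathcal K$ is a strict contraction for the norm $\|g^{-1/2}\,\Xi\,g^{-1/2}\|$. The derivative of $\langle(1-h)ff^*\rangle-cg^{-1}$ with respect to $g$, in the direction $\Xi$, is $cg^{-1}(\Xi-\mathcal K\Xi)g^{-1}$. The analytic implicit function theorem gives the rest. ∎

### A.2 Conditioning

Let $m/T\to c$. Given integral operators $K_1,\dots,K_q:L^2(\mathbb R)\to L^2[0,T]$, define the design $X:\mathbb R^p\to L^2[0,T]$ by

$$
(Xv)(t)=T^{-1/2}\sum_{l\le q,\;a\le m}v_{la}\int K_l(t,u)\,dW^a_u.
$$

**Lemma A.2.** *Suppose that $\|K_l\|\le C$ and $\|K_l\|_F^2\le Cm$. Suppose also that, for every unit $u\in\mathbb R^q$, the operator $K_u=\sum_l u_lK_l$ has $2p$ singular values above $1/C$. Then there is a constant $C'$ such that, with probability at least $1-C'e^{-m}$, we have $|v|/C'\le\|Xv\|\le C'|v|$ for all $v$.*

*Proof.* Let $|v|=1$ and $v_a=(v_{la})_l$. The Gaussian vector $\sqrt T\,Xv$ has covariance $\sum_aK_{v_a}K_{v_a}^*$. Diagonalising $\sum_av_av_a^\top$ writes this as a convex combination of $q$ operators $K_uK_u^*$ with $|u|=1$. One weight is at least $1/q$. So the covariance has norm at most $C$, trace at most $Cm$, and $2p$ eigenvalues above $1/C$.

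Gaussian concentration and a $1/2$-net give the upper bound. Moreover, $\mathbb P(\|Xv\|\le2\epsilon)\le(C\epsilon)^{2p}$, and an $(\epsilon/C')$-net has at most $(C/\epsilon)^p$ points. A union bound with small fixed $\epsilon$ gives the lower bound. ∎

Put $\omega_j=2\pi j/T$, $e_j(t)=T^{-1/2}e^{i\omega_jt}$ and $\xi_j=\int_0^T\bar e_j\,dW$. For $j\ge1$, the $\xi_j$ are independent standard complex Gaussian vectors, and $\xi_{-j}=\bar\xi_j$.

Call a symbol *regular* if it is bounded and $T^{-1}\sum_j|f_j|^2\to\langle|f|^2\rangle$, where $f_j=f(\omega_j)$. For such $f$ and $\nu\in\mathbb R^q$, let $x_j=f_j\otimes\xi_j$ and

$$
X_fv=T^{-1/2}\sum_{j\ne0}(v^\top x_j)e_j,\qquad M_f=\frac1T\sum_{j\ne0}\bigl(x_j\xi_j^*-f_j\otimes I_m\bigr)+\nu\otimes I_m.
$$

For $X_f$, the singular values of $K_u$ are $|u^\top f_j|$. By compactness of the unit sphere, for each $N$ there are $\Omega$ and $C$ such that, for all unit $u$ and large $m$, at least $Nm$ frequencies in $[1,\Omega]$ have $|u^\top f_j|\ge1/C$. Lemma A.2 therefore applies to $X_f$. It still applies after truncating above $\Omega$, after removing boundedly many dimensions, or, by Weyl's inequality, after perturbing the $K_l$ by $O(1)$ in $\|\cdot\|_F$.

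We also have $\|M_f\|\le C$ with probability at least $1-Ce^{-m}$, with or without truncation. Indeed, for unit vectors $v,v'$, the random part of $v^\top M_fv'$ is a sum over $j\ge1$ of independent centred terms with subexponential norms at most $C|f_j|/T$. Bernstein's inequality and two nets give the bound.

### A.3 Leaving out one frequency

**Lemma A.3.** *Let $f$ be regular. Suppose that $X$, $M$ and $V=X^\top X$ satisfy*

$$
\|X\|+\|V^{-1}\|=O_P(1),\qquad\|X-X_f\|_F^2+\|M-M_f\|_F^2=o_P(m).
$$

*Then (3.1) has a solution $g$. Define $\delta$ by*

$$
cg^{-1}\delta=\nu-\langle hf\rangle,\tag{A.1}
$$

*and define $\Xi$ and $\kappa$ as in Section 3.1. With $B=V^{-1}M$, in probability,*

$$
c\,\tau(V^{-1})\to g,\qquad\tau(B)\to\delta,\qquad\tau(BB^\top)\to\delta\delta^\top+\Xi,\qquad \tfrac1m\operatorname{tr}(M^\top B)\to\kappa qc.
$$

*Proof. Step 1: truncation.* Restrict the sums in $X_f$ and $M_f$ to $|\omega_j|\le\sqrt m$. The expected squared Hilbert–Schmidt errors are at most $CmT^{-1}\sum_{|\omega_j|>\sqrt m}|f_j|^2=o(m)$. By Section A.2, the truncated pair $(X',M')$ has $X'$, $V'^{-1}$ and $M'$ bounded in norm. Since

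$$
B-B'=V^{-1}\bigl(M-M'-(V-V')B'\bigr),
$$

and similarly for the inverses, the four statistics of the two pairs differ by $o_P(1)$. So we may assume that $(X,M)$ is the truncated pair.

*Step 2: one frequency.* Put

$$
G=V^{-1},\qquad g_m=\tfrac mT\tau(G),\qquad \delta_m=\tau(B),\qquad S_m=\tau(BB^\top).
$$

Let $1-h_j=1/(1+f_j^*g_mf_j)$, and let $r_j=\xi_j-B^\top x_j$ be the residual. With $\chi=T^{-1}\sum_j f_j-\nu$, the equation $VB=M$ reads

$$
T^{-1}\sum_jx_jr_j^*=\chi\otimes I_m.\tag{A.2}
$$

Define $G_{(j)}$ and $B_{(j)}$ by removing the terms $x_{\pm j}x_{\pm j}^*/T$ from $V$ and $x_{\pm j}\xi_{\pm j}^*/T$ from $M$. These matrices are independent of $\xi_j$, and

$$
\begin{aligned}
G&=G_{(j)}-T^{-1}G_{(j)}(x_jx_j^*+\bar x_jx_j^\top)G,\\
B&=B_{(j)}+T^{-1}G_{(j)}(x_jr_j^*+\bar x_jr_j^\top).
\end{aligned}\tag{A.3}
$$

There are $O(m^{3/2})$ indices $j$, so with probability tending to one all these matrices are bounded in norm. The corrections in (A.3) have rank at most two, and hence change normalised traces by $O(1/m)$.

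Let $\epsilon=m^{-1/3}$, and let $A$ be any block of $I$, $G_{(j)}$, $B_{(j)}$ or $B_{(j)}B_{(j)}^\top$. The Hanson–Wright inequality gives, simultaneously in $j$ with probability tending to one,

$$
\xi_j^*A\xi_j/m=\tau(A)+O(\epsilon),\qquad\xi_j^\top A\xi_j/m=O(\epsilon).
$$

Multiply (A.3) on the left by $x_j^*$. Up to vectors of norm $O(\epsilon|f_j|\sqrt m)$, we get

$$
x_j^*G=(1-h_j)x_j^*G_{(j)},\qquad r_j=(1-h_j)(\xi_j-B_{(j)}^\top x_j).
$$

Put $\sigma_j=|1-f_j^*\delta_m|^2+f_j^*(S_m-\delta_m\delta_m^\top)f_j$, so that $|r_j|^2/m=(1-h_j)^2\sigma_j+O(\epsilon)$. Up to errors $O(\epsilon|f_j|)$, it follows that

$$
\begin{aligned}
\tau(x_jx_j^*G)&=\tfrac Tm(1-h_j)f_jf_j^*g_m,\\
\tau(x_jr_j^*)&=(1-h_j)f_j(1-f_j^*\delta_m),\\
\tau(x_jr_j^*B^\top)&=(1-h_j)f_j(\delta_m^\top-f_j^*S_m)+(1-h_j)^2\sigma_jf_jf_j^*g_m,\\
x_j^*B\xi_j/m&=h_j+(1-h_j)f_j^*\delta_m.
\end{aligned}
$$

The third line uses (A.3) once more for $B^\top$. The fourth uses $x_j^*B=\xi_j^*-r_j^*$.

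*Step 3: summation.* By Cauchy–Schwarz, $T^{-1}\sum_j|f_j|=O(m^{1/4})$. So the errors vanish when we sum the four lines with weights $1/T$. The triple $(g_m,\delta_m,S_m)$ stays in a compact set on which $g_m$ is positive definite. Let $(g,\delta,S)$ be a limit point. All Riemann sums that remain below have terms $O(|f_j|^2)$, and converge uniformly on this set.

The first line and $VG=I$ give (3.1). The second line and (A.2) give (A.1). Next, multiply (A.2) by $B^\top$, use the third line, and subtract the sum of the second line times $\delta_m^\top$. This gives (3.3) for $\Xi=S-\delta\delta^\top$. By Lemma A.1, the limit point is unique.

Finally, $\operatorname{tr}(M^\top B)=T^{-1}\sum_jx_j^*B\xi_j-m\chi^\top\delta_m$. The fourth line yields

$$
\tfrac1m\operatorname{tr}(M^\top B)\to\langle h\rangle+(\nu-\langle hf\rangle)^\top\delta=qc+c\,\delta^\top g^{-1}\delta,
$$

because (3.1) implies $\langle h\rangle=qc$. ∎

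## B Proof of Proposition 3.2

The transform $f=\hat k/(1-b^\top\hat k)$ is analytic in a strip and has linearly independent components. Extend $\phi$ by zero to negative times and set $\tilde\phi(t)=\sum_n\phi(t+nT)$. Then

$$
\tilde\phi(t-u)=\sum_jf_je_j(t)\bar e_j(u),
$$

and Parseval's identity shows that $f$ is a regular symbol.

The true design $X$ has kernel $\phi(t-u)$ on $[0,T]\times\mathbb R$. The design $X_f$ has kernel $\tilde\phi(t-u)\mathbf 1_{[0,T]}(u)$, less its term $j=0$. By exponential decay, these kernels differ by $O(1)$ in $L^2$. Hence Lemma A.2 applies to $X$, and $\mathbb E\|X-X_f\|_F^2=O(1)$.

For $\nu=0$, the entries of $TM$ and $TM_f$ are double Wiener–Itô integrals of the same two kernels. So $\mathbb E\|M-M_f\|_F^2\le Cm^2/T^2=O(1)$, and Lemma A.3 applies.

The assets are independent and identically distributed. After division by $m$, the first two terms of (2.1) therefore converge to $\theta^2$ and $0$. This proves the first limit. The second follows from (2.2), since $\Sigma_s=\Sigma\otimes I_m$ and $\hat\beta^\top=b\otimes I_m+B$. Its denominator is positive because $\Xi\succ0$ by (3.3). ∎

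## C Rational Symbols

Call a polynomial *stable* if its zeros have negative real parts. Let $Q$ be real and monic of degree $q$, and either stable or equal to $z^q$. Let the entries of $\psi$ be a basis of the real polynomials of degree less than $q$. Write $\psi_\infty$ for the vector of their coefficients of $z^{q-1}$, and $Q_1$ for the same coefficient of $Q$. Let $f=\psi(i\omega)/Q(i\omega)$.

Suppose that $g$ solves (3.1), that $\Xi$ solves (3.3), and that $\delta$ solves

$$
\langle(1-h)f(1-f^*\delta)\rangle=\psi_\infty/2.\tag{C.1}
$$

For stable $Q$, we have $\langle f\rangle=\psi_\infty/2$, so (C.1) is just (3.2).

The even polynomial $|Q|^2+\psi^*g\psi$ is strictly positive on the imaginary axis. It therefore equals $|D|^2$ there, for a real, monic and stable polynomial

$$
D(z)=\prod_l(z+\mu_l)=z^q+D_1z^{q-1}+\cdots.
$$

**Lemma C.1.** *We have $\delta^\top\psi=Q-D$, $\kappa qc=D_1-Q_1$ and $\Xi=cg'$. Moreover,*

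$$
\frac{d}{dz}\Bigl(e^{-z/c}\frac{D(z)}{D(-z)}\Bigr)=-\frac{e^{-z/c}}{c}\,\frac{Q(z)Q(-z)}{D(-z)^2}.\tag{C.2}
$$

*Proof.* Note that $1-h=|Q/D|^2$. Note also that, if $\deg P<q$, then $\langle P/D\rangle$ is half the coefficient of $z^{q-1}$ in $P$.

Choose $\delta$ with $\delta^\top\psi=Q-D$. Then $1-f^*\delta=\overline{D/Q}$, and the integrand in (C.1) is $\psi/D$. So this $\delta$ is the unique solution. By (3.1),

$$
c\,\delta^\top g^{-1}\delta=\langle|1-Q/D|^2\rangle=-\langle h\rangle+2\operatorname{Re}\langle(D-Q)/D\rangle=-qc+D_1-Q_1.
$$

Since $(1-h)|1-f^*\delta|^2=1$, equation (3.3) reads $\Xi=g+\mathcal K(\Xi)$. Lemma A.1 gives $\Xi=cg'$.

Equation (3.1) also says that the entries of $(g/c)^{1/2}\psi/D$ form an orthonormal basis of $\{P/D:\deg P<q\}$. Another orthonormal basis is the Takenaka–Malmquist system

$$
\frac{\sqrt{2\operatorname{Re}\mu_l}}{z+\mu_l}\prod_{n<l}\frac{z-\bar\mu_n}{z+\mu_n},\qquad l=1,\dots,q.
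$$

The sum of squared moduli is the same for both bases, so $h=2c\operatorname{Re}(D'/D)$ on the imaginary axis. Equivalently,

$$
D(z)D(-z)-Q(z)Q(-z)=c\bigl(D'(z)D(-z)+D(z)D'(-z)\bigr),\tag{C.3}
$$

which is (C.2). ∎

**Proof of Proposition 3.3.** Here $\psi_j=\prod_{i\ne j}(z+\lambda_i)$ and $Q_1=\sum_ja_j$. We use Richardson's algebraic identity [Ric63]. Suppose that distinct complex numbers $\mu_l\notin\{\varepsilon_i\}$ satisfy

$$
\sum_{i=1}^{2q}\frac1{\mu_l-\varepsilon_i}-\sum_{n\ne l}\frac2{\mu_l-\mu_n}=\frac1c,\qquad l=1,\dots,q.\tag{C.4}
$$

Then the vector of permanents $v_{\mathcal I}=\operatorname{per}\bigl(1/(\mu_l-\varepsilon_i)\bigr)_{l\le q,\,i\in\mathcal I}$ satisfies $H_cv=(\sum_l\mu_l)v$.

For each $t>0$, we have $\Phi(tI)\preceq tI$ when $c$ is small. So $g\to0$ as $c\to0$, by Lemma A.1. After relabelling, $\mu_l\to a_l$, and the $\mu_l$ are distinct for small $c$.

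The function differentiated in (C.2) then has a simple pole at $\mu_l$. Its derivative has a double pole with zero residue. This gives $\mu_l\notin\{\varepsilon_i\}$ and (C.4).

For the subset indexing $a_1,\dots,a_q$, the diagonal entries in the permanent diverge as $c\to0$, while the others stay bounded. So $v\ne0$, and $\det(H_c-D_1I)=0$ for small $c$. Since $D_1=Q_1+\kappa qc$ is analytic in $c$, this holds for all $c>0$.

Write $H_c=H_0+cA$. The matrix $H_0$ is diagonal, and the real parts of its entries are at most $Q_1$. The matrix $A$ is symmetric and nonnegative, with row sums $q+q^2$. Every eigenvalue of $H_c$ therefore has real part at most $Q_1+cq(q+1)$. Hence $\kappa\le q+1$.

Now let the $a_j$ be real. By Perron–Frobenius, the largest eigenvalue of $H_c$ is simple for $c>0$, and hence analytic. At $c=0$ it is also simple, with value $Q_1$ and slope $q$. Since $D_1\to Q_1$ as $c\to0$, this eigenvalue equals $D_1$ for small $c$, and so for all $c$.

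The slope gives $\kappa\to1$. Convexity of the largest eigenvalue in $c$ gives monotonicity. Finally, $\operatorname{tr}H_0=0$, so testing with the constant vector gives $D_1\ge cq(q+1)$. ∎

**Proof of Corollary 3.4.** With $Q=z+a$ and $D=z+\mu$, identity (C.3) reads $\mu^2-a^2=2c\mu$. Thus

$$
g=\mu^2-a^2,\qquad b+\delta=\lambda-\mu,\qquad \Xi=cg'=\frac{2c\mu^2}{\mu-c},\qquad\Sigma=\frac1{2a}.
$$

Insert these into Proposition 3.2. Finally, $\mu>\lambda$ if and only if $\lambda^2-a^2<2c\lambda$. ∎

## D Proof of Proposition 3.1

### D.1 Rescaling

The vector $Y=(y^{(q-1)},\dots,y)$ is obtained from $s$ by a fixed invertible recombination of its blocks. It satisfies $dy^{(q-1)}=\alpha_t\,dt+dW_t$, where $\alpha=AY$ and $\|A\|\le C$.

Let $n=m/T$. For $t\in[0,m]$ and $l=1,\dots,q$, put

$$
x^l_t=n^{l-1/2}y^{(q-l)}_{t/n}.
$$

Then $dx^l=x^{l-1}dt$ for $l\ge2$, and $x^1$ has drift $n^{-1/2}\alpha_{t/n}$ and noise $\sqrt n\,W_{t/n}$.

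From now on, $W$ denotes this rescaled Brownian motion. The objects $X,V,M,B$ refer to the regressors $x$ on $[0,m]$, so that $c=1$. The overfitting term in (2.1) equals $n\operatorname{tr}(M^\top B)$. If $B_l$ are the blocks of $B$, the original fitted portfolio is

$$
\hat w=\beta s+\sum_{l=1}^qn^lB_l^\top y^{(q-l)}.\tag{D.1}
$$

Let $\hat\alpha_j$ be the Fourier coefficients of the drift of $x^1$. They equal those of $\alpha$ on the original interval. The process $\alpha$ and its drift have mean square $O(m)$, and its diffusion matrix is bounded in norm. Integration by parts therefore gives $\mathbb E|\hat\alpha_j|^2\le Cm/j^2$. For fixed $\eta>0$, it follows that

$$
\sum_{|\omega_j|\ge\eta}|\hat\alpha_j|^2=O_P(1).\tag{D.2}
$$

### D.2 Removing the low frequencies

Let $f(\omega)=((i\omega)^{-1},\dots,(i\omega)^{-q})^\top$ and $\iota=(1,0,\dots,0)^\top$. Integrating Fourier series gives

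$$
x_t=\sum_{j\ne0}f_j\otimes(\xi_j+\hat\alpha_j)\,e_j(t)+\text{a polynomial in $t$ of degree at most }q.
$$

Let $x^\Omega$ be this expansion truncated at $|\omega_j|\le\Omega$. We claim that

$$
M=\lim_{\Omega\to\infty}\frac1m\int_0^mx^\Omega\,dW^\top-\tfrac12\,\iota\otimes I_m,\tag{D.3}
$$

where the integrals on the right are pathwise.

For the absolutely continuous parts of $x$, this follows by integration by parts. The remaining part is $W$ itself, whose truncation has kernel

$$
\mathbf 1_{u<t}-\sum_{|\omega_j|>\Omega}\frac{e_j(t)\bar e_j(u)}{i\omega_j}.
$$

This kernel has finite rank and converges in $L^2$ to $\mathbf 1_{u<t}$. Its symmetric part is the constant $1/2$, so its trace is $m/2$. The pathwise integrals thus converge to $\int W\,dW^\top+\frac m2I_m$, which proves (D.3).

For $0<\eta\le1$, let $f^\eta=f\mathbf 1_{|\omega|\ge\eta}$, a regular symbol. Put

$$
X_\eta=X_{f^\eta},\qquad M_\eta=\frac1m\sum_{|\omega_j|\ge\eta}x_j\xi_j^*-\tfrac12\,\iota\otimes I_m,
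$$

with symmetric summation. This pair satisfies the assumptions of Lemma A.3, with $\nu=\langle f^\eta\rangle-\iota/2$.

Let $\mathcal L_\eta$ be the real span of the polynomials of degree at most $q$ and the trigonometric functions with $|\omega_j|<\eta$. Its dimension is $N\le\eta m+q+1$. Let $U:\mathbb R^N\to\mathcal L_\eta$ be a deterministic isometry. The expansion of $x$ and (D.3) give

$$
X=X_\eta+E+UJ,\qquad M=M_\eta+E'+J^\top Z.\tag{D.4}
$$

Here $J$ is a random $N\times p$ matrix. The $N\times m$ matrix $Z$ contains the integrals of the basis functions against $dW/\sqrt m$, so its entries are independent $\mathcal N(0,1/m)$ variables.

The terms $E$ and $E'$ collect the $\hat\alpha_j$ with $|\omega_j|\ge\eta$. By (D.2), we have $\|E\|=o_P(1)$. By Cauchy–Schwarz,

$$
\|E'\|^2\le\frac1m\sum_{|\omega_j|\ge\eta}|\hat\alpha_j|^2\cdot\Bigl\|\frac1m\sum_j|f^\eta_j|^2\xi_j\xi_j^*\Bigr\|=o_P(1),
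$$

since the last matrix is the sum of the diagonal blocks of $X_\eta^\top X_\eta$.

### D.3 Bounds uniform in $\eta$

The bounds in this subsection hold with probability tending to one. Let $P$ be the orthogonal projection onto $\mathcal L_1^\perp$. On frequencies $|\omega_j|\ge1$, it removes at most $q$ dimensions. So Lemma A.2 gives $\|PX_1v\|\ge|v|/C$.

Consider any pair of the form (D.4) with $\eta=1$ and with errors that are $o_P(1)$ in norm. Since $X_1$, $M_1$ and $Z$ are bounded in norm, we obtain in turn

$$
\|Xv\|\ge|v|/C,\qquad|Jv|\le\|Xv\|+C|v|\le C\|Xv\|,\qquad|M^\top v|\le C\|Xv\|.
$$

Thus $V^{-1}$, $V^{-1/2}M$, $B$ and $M^\top B$ are bounded in norm. This applies to each of the three pairs

$$
(X,M),\qquad(X_\eta+E,\,M_\eta+E'),\qquad(X_\eta,M_\eta),
$$

with a constant that does not depend on $\eta$.

Between the first two pairs, $B$ and $M^\top B$ change by matrices of rank at most $4N$. Between the last two, they change by $o_P(1)$ in norm. Writing $B^\eta$ for the coefficient matrix of the last pair, we conclude that

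$$
\|B-B^\eta\|_F^2+\bigl|\operatorname{tr}(M^\top B)-\operatorname{tr}(M_\eta^\top B^\eta)\bigr|\le C\eta m.\tag{D.5}
$$

Let $(g_\eta,\delta_\eta,\Xi_\eta)$ be the limits from Lemma A.3. They are bounded uniformly in $\eta$, by the bounds above. Splitting (3.1) at $|\omega|=1$ gives

$$
g_\eta^{-1}\preceq\pi^{-1}g_\eta^{-1}+\langle ff^*\mathbf 1_{|\omega|\ge1}\rangle,
$$

so $g_\eta^{-1}$ is bounded too. Equation (A.1) for $f^\eta$ is equivalent to (C.1) for $f^\eta$, with right side $\iota/2$.

The real parts of the integrands in (3.1), (C.1) and (3.3) are bounded by $C\min(1,\omega^{-2})$, uniformly in $\eta$. By dominated convergence and uniqueness, $(g_\eta,\delta_\eta,\Xi_\eta)$ converges as $\eta\to0$ to the solution $(g,\delta,\Xi)$ of these equations for $f$. By (D.5), the last three limits in Lemma A.3 hold for $(X,M)$ with this solution.

### D.4 Solving the equations

Apply Lemma C.1 with $Q=z^q$, $\psi=(z^{q-1},\dots,1)^\top$ and $c=1$. The right side of (C.2) is $O(z^{2q})$, so

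$$
D(z)/D(-z)=e^z+O(z^{2q+1}).
$$

Hence $D(z)/D(-z)$ is the diagonal Padé approximant of $e^z$. As $D$ is stable, the fraction is in lowest terms, and

$$
D(z)=\sum_{l=0}^q\frac{(q+l)!}{l!\,(q-l)!}\,z^{q-l}.
$$

It follows that

$$
\delta_l=-\frac{(q+l)!}{l!\,(q-l)!},\qquad \kappa q=D_1=q(q+1).
$$

The overfitting term is thus asymptotic to $nm\,q(q+1)=p(p+m)/T$. The other terms in (2.1) are $O_P(m)$. Together with (D.1), this proves the claims about $\mathrm{SR}_{\rm IS}$ and $\hat\beta_l$.

Substituting $\omega\mapsto c\omega$ in (3.1) shows that $g_{ll'}(c)=c^{l+l'}g_{ll'}(1)$. So $\Xi=cg'$ gives $\Xi_{qq}=2q\,g_{qq}$. Evaluating $|D|^2=|Q|^2+\psi^*g\psi$ at zero gives $g_{qq}=\delta_q^2$. Therefore

$$
\tau(B_q)\to\delta_q<0,\qquad\tau(B_qB_q^\top)\to(2q+1)\delta_q^2.\tag{D.6}
$$

### D.5 The out-of-sample Sharpe ratio

Let $\Gamma_1=\mathbb E[\beta s\,y^\top]$ and $\Gamma_2=\mathbb E[yy^\top]$, both bounded in norm. The spectral density of $y$ is the inverse of $\Pi^*\Pi$, where $\Pi(i\omega)$ is a matrix polynomial with bounded coefficients. Hence $\tau(\Gamma_2)\ge1/C$.

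By (D.1), $n^{-q}\hat w$ equals $B_q^\top y$ plus a linear function of $s$ of norm $O_P(1/m)$. So (2.2) gives

$$
\frac{\mathrm{SR}_{\rm OOS}}{\sqrt m}=\frac{\tau(B_q\Gamma_1)+o_P(1)}{\sqrt{\tau(B_qB_q^\top\Gamma_2)+o_P(1)}}.
$$

The block $B^\eta_q$ depends only on $W$, and its law is invariant under conjugation by rotations. Let $O$ be uniform on $SO(m)$, and let $F$ and $\Gamma$ be bounded in norm. Then $\tau(OFO^\top\Gamma)$ has mean $\tau(F)\tau(\Gamma)$. By the Poincaré inequality on $SO(m)$, its variance is $O(m^{-2})$.

So both traces factorise asymptotically for $B^\eta_q$. By (D.5), they also factorise for $B_q$. Now (D.6) yields

$$
\frac{\mathrm{SR}_{\rm OOS}}{\sqrt m}=-\frac{\tau(\Gamma_1)}{\sqrt{(2q+1)\,\tau(\Gamma_2)}}+o_P(1).
$$

Since $\mathrm{SR}_{\rm trend}=\sqrt m\,\tau(\Gamma_1)/\sqrt{\tau(\Gamma_2)}$, the proof is complete. ∎

## E Proof of Proposition 3.5

Here $f=\zeta/(i\omega)$, with $\zeta_j(\omega)=1-e^{-i\omega L_j}$. Put $\gamma=g/c^2$ and $\varrho=(\zeta^*\gamma\zeta)^{1/2}$. Substituting $\omega=cx$ turns (3.1) into

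$$
\frac1{2\pi}\int\frac{\zeta\zeta^*}{x^2+\varrho^2}\,dx=\gamma^{-1},
$$

where $\zeta$ and $\varrho$ are evaluated at $cx$.

Write $\operatorname{Av}$ for the mean value of an almost periodic function of $\omega$. The integrand is bounded by $C\min(1,x^{-2})$. As $c\to\infty$, the left side therefore converges to $\frac12\operatorname{Av}[\zeta\zeta^*/\varrho]$, locally uniformly in $\gamma\succ0$.

This limit is positive definite and homogeneous of degree $-1/2$ in $\gamma$. Compare with large and small multiples of the identity, using Lemma A.1. This shows that $\gamma$ stays in a compact set of positive definite matrices. Every limit point satisfies

$$
\operatorname{Av}[\zeta\zeta^*/\varrho]=2\gamma^{-1},\qquad\operatorname{Av}[\varrho]=2q.
$$

Next,

$$
\langle hf_j\rangle=\frac1{2\pi}\int\frac{\sin(cxL_j)}x\,\frac{\varrho^2}{x^2+\varrho^2}\,dx.
$$

Subtract $\mathbf 1_{|x|\le1}\sin(cxL_j)/x$ from the integrand. The subtracted term contributes $1/2$ in the limit. The remainder is bounded by $C\min(1,|x|^{-3})$, because $|\sin(\omega L_j)|\le C\varrho$. It is odd in the fast variable $\omega$, so it averages to zero.

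Along a convergent subsequence, (3.2) thus gives

$$
\kappa\to1+\frac{\mathbf 1^\top\gamma\mathbf 1}{4q}.
$$

Since $\operatorname{Av}[\zeta]=\mathbf 1$, Cauchy–Schwarz yields

$$
(\mathbf 1^\top\gamma\mathbf 1)^2\le\operatorname{Av}\bigl[|\mathbf 1^\top\gamma\zeta|^2/\varrho\bigr]\operatorname{Av}[\varrho]=4q\,\mathbf 1^\top\gamma\mathbf 1.
$$

So every limit of $\kappa$ is at most $2$. For $q=1$, we have $\operatorname{Av}|\zeta|=4/\pi$. Hence $\gamma=\pi^2/4$ and $\kappa\to1+\pi^2/16$. ∎
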